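# A Duality Theorem for the Local Approximation of Covering and Packing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed algorithms of Kuhn and Wattenhofer approximate a fractional covering problem and its dual packing problem in the same time and with the same ratio. We ask whether one of the two can ever be easier than the other. We answer this for locally defined families of instances, such as all instances with given bounds on degrees and coefficients. Running times are independent of the network size, and messages and local computation are unrestricted.

If all coefficients are 1, any $k$-round $\alpha$-approximation of either problem yields a deterministic $(k+1)$-round algorithm that solves both, with objective values within a factor $\alpha$ of each other. For arbitrary coefficients, we obtain the factor $(1+\varepsilon)\alpha$ in $k+O(1/\varepsilon^3)$ rounds. The overhead is independent of degrees and coefficients, and an overhead of $\Omega(1/\varepsilon)$ can be necessary. For unweighted fractional dominating set on such families, the best $k$-round ratio is exactly the largest ratio between the optima of two equally large graphs with the same depth-$k$ statistics.

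## 1 Introduction

A node running a local algorithm must commit to its part of a solution after seeing only a bounded neighborhood. Positive linear programs can be solved remarkably well under this restriction. Kuhn and Wattenhofer [16] approximate them within $1+\varepsilon$ in a number of rounds that depends only on $\varepsilon$, the degrees, and the range of the coefficients. They also give a second algorithm, based on network decomposition. The two methods have little in common, but each ends with a covering solution and a packing solution that certify one another.

Is this unavoidable? LP duality says that the two programs have the same optimum. It does not say that they have the same locality, and a solution of one may reveal nothing about the other. In a graph with a perfect matching, the value $1/2$ on every vertex is an optimal fractional vertex cover, and it is of no help in finding the matching. We ask whether *every* local algorithm for one of the programs, however it was designed and analyzed, can be matched by a local algorithm for the other.

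Our main result is that it can, provided that the family of instances is *locally defined*. This means that the family is closed under disjoint union, and that membership depends only on the proportions in which the depth-$k$ neighborhoods, unfolded into trees, occur. For unweighted instances, a $k$-round $\alpha$-approximation of either program yields a $(k+1)$-round algorithm that finds feasible solutions $x$ and $y$ with $c^{\mathrm T}x\le\alpha\, b^{\mathrm T}y$. The given algorithm may use identifiers, randomness and global information. The resulting one uses none of these. The ratio is preserved exactly, and the extra round cannot be saved.

The proof also identifies the common ratio. Two instances with the same local statistics and different optima give an obvious lower bound. We show that, up to one round, there is no other obstacle. Hence a local method that merely estimates the optimal value can be turned into one that constructs both solutions.

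In a second part, we allow arbitrary coefficients. The exact statement then fails: there is a locally defined family on which packing is solved optimally without communication, while a $(1+\varepsilon)$-approximate cover takes $\Omega(1/\varepsilon)$ rounds. On the other hand, $O(1/\varepsilon^3)$ extra rounds and an extra factor $1+\varepsilon$ always suffice, whatever the degrees and coefficients are.

In a third part, we turn to combinatorial problems. For example, on graphs of maximum degree $\Delta$, any $k$-round $\alpha$-approximation of maximum matching yields a deterministic $2\alpha$-approximation of minimum vertex cover in $k+O(1)$ rounds.

Throughout, $k$ may depend on the family but not on the size of the instance. The conversions are existence results, and we claim no bound on message size or local computation.

Section 2 discusses related work and Section 3 fixes the model. Sections 4 and 5 prove the duality theorem for unweighted and for general programs. Section 6 treats combinatorial problems, and Section 7 concludes.

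## 2 Related Work

The distributed approximation of positive LPs goes back to [18] and [5]. Running times independent of the network size were obtained in [16, 14]; see [17] for a recent algorithm. Kuhn, Moscibroda and Wattenhofer [15] proved lower bounds of $\Omega(\log\Delta/\log\log\Delta)$ rounds for vertex cover and, with a modified construction, for matching. The corresponding upper bounds were found separately [4, 3].

The transfers between covering and packing that we know of are either tied to one algorithm or costly. Koufogiannakis and Young [13] derive a packing algorithm from their covering algorithm, and Diakonikolas and Orecchia [8] extract a cover from their packing solver. The folklore reduction from vertex cover to approximate matching repeats the matching algorithm $O(\log\Delta)$ times. For integral solutions, Göös and Suomela [10] show that König duality fails locally: on 2-colored graphs of bounded degree, matching has a local approximation scheme and vertex cover has none.

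Local algorithms yield estimators of the optimum [19], and our theorems give a converse. Kapralov et al. [12] construct pairs of graphs with the same neighborhood statistics and very different matching numbers. They note that the graphs of [15] do not provide this stronger property. Corollary 4.7 shows that such pairs follow from any lower bound for local algorithms.

We use several known tools.

- Views and lifts originate in [1]. LP values are invariant under views of unbounded depth [11].
- Pairing typed half-edges is the standard way of realizing neighborhood statistics [9, 6].
- Replacing a random LP solution by its expectation is a well-known step; see [2].
- Fractional solutions become integral in suitable lifts, as is familiar from coding theory [20].
- Csóka [7] showed by a minimax argument that knowing the local statistics does not help a local algorithm. Lemma 4.2 is a version of his argument.

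The main new steps are Lemmas 4.4, 4.5 and 5.2–5.4.

## 3 Model and Notation

We consider the programs

$$\min\ c^{\mathrm T}x\quad\text{subject to}\quad Ax\ge b,\ x\ge0,\tag{LP}$$

$$\max\ b^{\mathrm T}y\quad\text{subject to}\quad A^{\mathrm T}y\le c,\ y\ge0.\tag{DLP}$$

As in [16], an *instance* $H$ is a finite bipartite network, which we take to be non-empty and without isolated nodes. A primal node $i$ holds $x_i$ and $c_i>0$. A dual node $j$ holds $y_j$ and $b_j>0$. An edge $e=ij$ carries a coefficient $a_e>0$. We permit parallel edges, whose coefficients add up in $A$. The instance is *unweighted* if all $a_e$, $b_j$ and $c_i$ equal 1. We write $|H|$ for the number of nodes, $\mathrm{OPT}(H)$ for the common optimum, and $z^+$ for $\max\{z,0\}$. A value *per node* is that value divided by $|H|$.

**Algorithms.** Communication is synchronous and messages are unbounded. An algorithm may use identifiers, port numbers and random bits. It may even depend on the isomorphism type of $H$, although no node is told its own position. It has *ratio $\alpha$* on a family if, on each instance, its output is always feasible and its expected objective value is within a factor $\alpha$ of the optimum. Whenever a $k$-round algorithm appears in a hypothesis, we need this guarantee only on instances of girth greater than $2k+2$.

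**Views.** The view $\chi_0(v)$ consists of the side of $v$, its own coefficient, and the multiset of coefficients on its edges. Recursively, $\chi_{t+1}(v)$ consists of $\chi_t(v)$ and the multiset of pairs $(a_e,\chi_t(u))$ over all edges $e=vu$. Thus $\chi_t(v)$ describes the radius-$t$ neighborhood of $v$ unfolded into a tree. A *$t$-class* is the set of all nodes with one depth-$t$ view. The *$k$-type* of an edge $e=ij$ is $(\chi_{k-1}(i),a_e,\chi_{k-1}(j))$. We always assume $k\ge1$.

A *$k$-rule* maps depth-$k$ views to non-negative numbers. It is a deterministic, anonymous $k$-round algorithm that outputs vectors $x$ and $y$. The rule is *feasible* on $H$ if both vectors are. Let $C_k(H)$ be the least value of $c^{\mathrm T}x$, and $P_k(H)$ the greatest value of $b^{\mathrm T}y$, over the $k$-rules that are feasible on $H$.

**Local families.** We write $H\equiv_kH'$ if every depth-$k$ view is held by the same fraction of the nodes in both instances. A family $\mathcal C$ is *$k$-local* if it is closed under disjoint union and under $\equiv_k$. It is then $k'$-local for all $k'\ge k$. Bounds on the degrees, a prescribed degree distribution, and a prescribed range or set of coefficients all define 1-local families. We put

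$$\mathrm{lo}_k(H)=|H|\inf_{H'\equiv_kH}\frac{\mathrm{OPT}(H')}{|H'|},\qquad \mathrm{hi}_k(H)=|H|\sup_{H'\equiv_kH}\frac{\mathrm{OPT}(H')}{|H'|},$$

$$\mathrm{gap}_k(\mathcal C)=\sup\left\{\frac{\mathrm{OPT}(H)/|H|}{\mathrm{OPT}(H')/|H'|}\ :\ H,H'\in\mathcal C,\ H\equiv_kH'\right\}.$$

Standard facts on lifts and views are collected in Appendix A.

## 4 Unweighted Programs

We begin with an outline. An algorithm for either program bounds $\mathrm{gap}_k$. For the way back, we consider the problem of rewiring $H$, without changing its statistics, so that its optimum becomes as small or as large as possible. We express this as a linear program with one linking constraint per edge type. Its optimal multipliers depend only on edge types, so they are local, and one more round turns them into a feasible solution.

The first three lemmas hold for arbitrary coefficients. A *copy* of a node $v$ has one half-edge for each edge at $v$, and each half-edge inherits the type of its edge.

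**Lemma 4.1.** *Take a collection of copies of nodes of $H$ in which every $k$-class $R$ has $\sigma|R|$ copies in total, for a common $\sigma>0$. Then each $k$-type has equally many primal and dual half-edges. Every pairing of primal with dual half-edges of equal $k$-type gives an instance $H'\equiv_kH$, in which each copy has the depth-$k$ view of its original.*

*Proof.* The view $\chi_k(v)$ determines the number of edges of each $k$-type at $v$. A type with $m$ edges in $H$ therefore has $\sigma m$ half-edges on either side.

Each copy has the depth-0 view of its original. Suppose the same holds at depth $t<k$. The pairing replaces each neighbor by a copy of a node with the same depth-$(k-1)$ view, and hence the same depth-$t$ view. It also preserves the coefficient of the edge. So the claim holds at depth $t+1$. □

**Lemma 4.2.** *Let $\mathcal C$ be closed under disjoint union, let $F:\mathcal C\to\mathbb R$ be additive under disjoint union, and let $\beta,\beta'\ge0$. Suppose that $\beta C_k(H)-\beta'P_k(H)\le F(H)$ for all $H\in\mathcal C$. Then a single $k$-rule is feasible on every $H\in\mathcal C$ and satisfies $\beta c^{\mathrm T}x-\beta'b^{\mathrm T}y\le F(H)$.*

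*Proof.* Truncating $x_i$ at $\max_{e=ij}b_j/a_e$ preserves feasibility, and every feasible $y$ has $y_j\le\min_{e=ij}c_i/a_e$. Both bounds are determined by depth-1 views. We may thus restrict attention to rules in a product of compact intervals. For each $H$, the rules with the required properties form a closed subset of this product. By compactness, it suffices to treat finitely many instances $H_1,\dots,H_m$.

Let $Q$ be the set of bounded rules that are feasible on all these instances, restricted to the views occurring in them. It is a compact polytope. For $f\in Q$, let $g_s(f)$ be the value of $\beta c^{\mathrm T}x-\beta'b^{\mathrm T}y-F(H_s)$ on $H_s$. This is affine in $f$.

For positive integers $n_s$, apply the hypothesis to the union of $n_s$ copies of each $H_s$. It gives an $f\in Q$ with $\sum_sn_sg_s(f)\le0$. By continuity, $\min_{f\in Q}\sum_sp_sg_s(f)\le0$ for every probability vector $p$. The minimax theorem yields one $f$ with $g_s(f)\le0$ for all $s$. □

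**Lemma 4.3.** *Let $\mathcal C$ be $k$-local. If (LP) or (DLP) has a $k$-round algorithm with ratio $\alpha$ on $\mathcal C$, then some $k$-rule has ratio $\alpha$ for that program on all of $\mathcal C$, and $\mathrm{gap}_k(\mathcal C)\le\alpha$.*

*Proof.* Given $H\in\mathcal C$, take a lift of girth greater than $2k+2$. By Lemma A.1, it belongs to $\mathcal C$ and has the same optimum per node. Run the algorithm on the lift with uniformly random identifiers and port numbers. By Lemma A.2, nodes with the same depth-$k$ view have the same expected output.

The expected outputs form a feasible solution. Since they depend only on views, they also define a feasible solution on $H$ with the same value per node. Thus $C_k(H)\le\alpha\,\mathrm{OPT}(H)$ in the case of (LP), and $P_k(H)\ge\mathrm{OPT}(H)/\alpha$ in the case of (DLP). Lemma 4.2 now gives a single rule with ratio $\alpha$.

If $H\equiv_kH'$, this rule has the same objective value $\omega$ per node on both instances. The two optima per node then both lie in $[\omega/\alpha,\omega]$, or both in $[\omega,\alpha\omega]$. □

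**Lemma 4.4.** *Every unweighted instance satisfies $P_{k+1}(H)\ge\mathrm{lo}_k(H)$.*

*Proof.* Let $L$ be the minimum of $\sum_ix_i$ over all $x_i\in[0,1]$ and $z_e\ge0$ with

$$\sum_{e\ni j}z_e=1\ \text{ for every dual node }j,\qquad \sum_{e\in\tau}z_e\le\sum_{e=ij\in\tau}x_i\ \text{ for every $k$-type }\tau.\tag{1}$$

The program is feasible, since we may set all $x_i=1$. Take a rational optimal solution with common denominator $N$, and make $N$ copies of every node. *Select* $Nx_i$ of the copies of $i$. Let each copy of $j$ *mark* one of its half-edges, in such a way that $Nz_e$ copies mark $e$.

By (1), every marked half-edge can be paired with a half-edge of the same type at a selected copy. Complete the pairing by Lemma 4.1. The selected copies form a cover of the resulting instance. Hence $\mathrm{lo}_k(H)\le L$.

Now let $\lambda_\tau\ge0$ be optimal Lagrange multipliers of the type constraints. Write $\lambda_e$ for the multiplier of the type of $e$, and put $\Lambda_i=\sum_{e\ni i}\lambda_e$. Minimizing $\sum_ix_i+\sum_{e=ij}\lambda_e(z_e-x_i)$ under the remaining constraints gives, by strong duality,

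$$L=\sum_j\min_{e\ni j}\lambda_e-\sum_i(\Lambda_i-1)^+ .$$

For $e=ij$, set $\lambda'_e=\lambda_e/\max\{1,\Lambda_i\}$, and let $y_j=\min_{e\ni j}\lambda'_e$. The vector $y$ is feasible because $\sum_{e\ni i}\lambda'_e\le1$. Its value is

$$\sum_jy_j\ \ge\ \sum_j\min_{e\ni j}\lambda_e-\sum_e(\lambda_e-\lambda'_e)\ =\ L .$$

Finally, $\Lambda_i$ is determined by $\chi_k(i)$, so $y_j$ is determined by $\chi_{k+1}(j)$. □

**Lemma 4.5.** *Every unweighted instance satisfies $C_{k+1}(H)\le\mathrm{hi}_k(H)$.*

*Proof.* Let $U$ be the maximum of $\sum_jy_j$ over all $y_j\in[0,1]$ and $z_e\ge0$ with

$$\sum_{e\ni i}z_e=1\ \text{ for every primal node }i,\qquad \sum_{e=ij\in\tau}y_j\le\sum_{e\in\tau}z_e\ \text{ for every $k$-type }\tau.\tag{2}$$

Again take a rational optimum with denominator $N$, and $N$ copies of every node. Select $Ny_j$ copies of $j$. Let each copy of $i$ mark one half-edge, with $Nz_e$ copies marking $e$.

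By (2), every half-edge at a selected copy can be paired with a marked half-edge of its type. Complete the pairing. Each primal copy now has at most one edge to a selected copy, so the selected copies form a packing. Hence $U\le\mathrm{hi}_k(H)$.

Let $\mu_\tau\ge0$ be optimal multipliers of the type constraints, and put $M_j=\sum_{e\ni j}\mu_e$. Strong duality gives

$$U=\sum_i\max_{e\ni i}\mu_e+\sum_j(1-M_j)^+ .$$

For $e=ij$, set $\mu'_e=\mu_e+(1-M_j)^+/\deg(j)$, and let $x_i=\max_{e\ni i}\mu'_e$. The vector $x$ is feasible because $\sum_{e\ni j}\mu'_e\ge1$. Its cost is at most

$$\sum_i\max_{e\ni i}\mu_e+\sum_e(\mu'_e-\mu_e)=U.$$

The value $x_i$ is determined by $\chi_{k+1}(i)$. □

**Theorem 4.6.** *Let $\mathcal C$ be a $k$-local family of unweighted instances. Suppose that one of the following holds.*

*(a) (LP) has a $k$-round algorithm with ratio $\alpha$ on $\mathcal C$.*

*(b) (DLP) has a $k$-round algorithm with ratio $\alpha$ on $\mathcal C$.*

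*(c) $\mathrm{gap}_k(\mathcal C)\le\alpha$.*

*Then there is a $(k+1)$-rule which, on every instance of $\mathcal C$, computes feasible solutions $x$ and $y$ with $c^{\mathrm T}x\le\alpha\,b^{\mathrm T}y$.*

*Proof.* By Lemma 4.3, each of (a) and (b) implies (c). For every $H\in\mathcal C$, Lemmas 4.4 and 4.5 then give

$$C_{k+1}(H)\le\mathrm{hi}_k(H)\le\alpha\,\mathrm{lo}_k(H)\le\alpha P_{k+1}(H).$$

Apply Lemma 4.2 at depth $k+1$ with $\beta=1$, $\beta'=\alpha$ and $F=0$. □

**Corollary 4.7.** *Let $\mathcal C$ be a $k$-local family of unweighted instances on which (LP) or (DLP) has no $(k+1)$-round algorithm with ratio $\alpha$. Then $\mathcal C$ contains two instances whose optima differ by a factor greater than $\alpha$, and whose nodes can be put in bijection so that corresponding nodes have isomorphic radius-$k$ neighborhoods.*

*Proof.* Theorem 4.6 gives $\mathrm{gap}_k(\mathcal C)>\alpha$. Take a pair witnessing this, pass to lifts of large girth, and equalize their sizes by taking disjoint copies. Lemma A.2 provides the bijection. □

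**Remark 1:** Condition (c) holds whenever some real function $\phi$ satisfies $\mathrm{OPT}(H)\le\sum_v\phi(\chi_k(v))\le\alpha\,\mathrm{OPT}(H)$ on $\mathcal C$. So constructing both solutions takes at most one round more than estimating their value in this way.

**Remark 2:** The extra round is needed. Consider graphs of maximum degree $\Delta$, with the vertices as primal nodes and the edges as dual nodes. After one round, a vertex knows only its degree. A single edge forces a 1-rule to give value at least $1/2$ to vertices of degree one. On a star, its ratio for (LP) is therefore at least $\Delta/2$.

An edge $uv$, however, can choose $y_{uv}=1/\max\{\deg u,\deg v\}$. Let $Y$ be the total value. At most $2\sqrt\Delta\,Y$ vertices have degree at least $\sqrt\Delta$, and at most $\sqrt\Delta\,Y$ edges avoid these vertices. So one round gives ratio $3\sqrt\Delta$ for (DLP).

**Remark 3:** Some assumption on the family is needed as well. On disjoint unions of paths with an even number of vertices, $x\equiv1/2$ is an optimal fractional vertex cover. The unique optimal fractional matching alternates between 1 and 0, and no local algorithm finds it.

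## 5 Arbitrary Coefficients

With general coefficients, the variables can no longer be represented by selecting copies, and we need a different argument. We start from a solution that satisfies its constraints only on average over each class. By rewiring, we make almost all constraints nearly satisfied. A second rewiring takes care of the exceptions. The first step rests on a variance bound in which the degrees do not appear.

We treat both programs together. For (LP), the *variable nodes* are the primal nodes, the *constraint nodes* are the dual nodes, and $\hat a_e=a_e/b_j$ for $e=ij$. For (DLP), the roles are exchanged and $\hat a_e=a_e/c_i$.

An *assignment* gives a value $\xi_u\ge0$ to each variable node $u$. The *load* of a constraint node $v$ is $S_v=\sum_{e=uv}\hat a_e\xi_u$. Its *violation* $d_v$ is $(1-S_v)^+$ for (LP) and $(S_v-1)^+$ for (DLP). An assignment is *$K$-balanced* if the mean load of every $K$-class of constraint nodes is at least 1 for (LP), or at most 1 for (DLP).

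**Lemma 5.1.** *There is a $K$-balanced assignment for (LP) of cost $P_K(H)$, and a $K$-balanced assignment for (DLP) of value $C_K(H)$.*

*Proof.* The number $P_K(H)$ is the optimum of (DLP) with one common variable for each $K$-class $R$ of dual nodes. The dual of this program minimizes $c^{\mathrm T}x$ over $x\ge0$ subject to $\sum_{j\in R}(Ax)_j\ge\sum_{j\in R}b_j$ for every such $R$. Since $b_j$ is constant on $R$, these constraints say that $x$ is $K$-balanced.

Likewise, the dual of the program defining $C_K(H)$ maximizes $b^{\mathrm T}y$ over $y\ge0$ subject to $\sum_{i\in R}(A^{\mathrm T}y)_i\le\sum_{i\in R}c_i$ for every $K$-class $R$ of primal nodes. □

**Lemma 5.2.** *Let $r,\ell\ge1$ be integers, and let $\xi$ be an $(r+2\ell)$-balanced assignment on $H$. There are an instance $H_1\equiv_rH$ and an assignment on $H_1$, with the same objective value per node, such that $d_v^2$ has mean at most $1/\ell$ on every $r$-class of constraint nodes. For (DLP), no single edge of $H_1$ contributes more than 1 to a load.*

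*Proof.* Write edges as $e=uv$, where $v$ is the constraint node. For $0\le t\le2\ell$, partition the edges into *$t$-cells* according to

$$\big(\chi_{r+t-1}(u),a_e,\chi_{r+t}(v)\big)\ \text{ for even }t,\qquad \big(\chi_{r+t}(u),a_e,\chi_{r+t-1}(v)\big)\ \text{ for odd }t.$$

Each partition refines the previous one, and all of them refine the $r$-types. For a function $f$ on the edges, let $E_tf$ be obtained by averaging $f$ over each $t$-cell. Put $Z(e)=\hat a_e\xi_u$.

On the side with the deeper view, the edges of a $t$-cell end in a single $(r+t)$-class. Every node of that class has equally many of them. This has two consequences.

(i) For even $t$, the sum $\sum_{e\ni v}E_tf(e)$ is the mean of $\sum_{e\ni v'}f(e)$ over the nodes $v'$ in the $(r+t)$-class of $v$.

(ii) For odd $t$, we have $E_tZ(e)=\hat a_e\xi^t_u$, where $\xi^t_u$ is the mean of $\xi$ over the $(r+t)$-class of $u$.

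By (i) and the hypothesis, $E_{2\ell}Z$ sums to at least 1 at every constraint node for (LP), and to at most 1 for (DLP). Choose $W\ge0$ with sum exactly 1 at every constraint node, such that $W\le E_{2\ell}Z$ for (LP) and $W\ge E_{2\ell}Z$ for (DLP). Let $W_t=E_tW$. Then $0\le W_t\le1$, and

$$W_t\le E_tZ\ \text{ for (LP)},\qquad W_t\ge E_tZ\ \text{ for (DLP)}.\tag{3}$$

Let $R$ be an $r$-class of constraint nodes and $\partial R$ its set of edges. This set is a union of 0-cells. The differences $W_{t+1}-W_t$ are pairwise orthogonal on it, so

$$\sum_{t=0}^{2\ell-1}\sum_{e\in\partial R}\big(W_{t+1}(e)-W_t(e)\big)^2\le\sum_{e\in\partial R}W(e)^2\le\sum_{e\in\partial R}W(e)=|R|.\tag{4}$$

For each even $t<2\ell$ we build an instance $H^t$. A *choice* at $v$ assigns to every edge $e\ni v$ an edge $e^*$ in the same $t$-cell. Let $N$ be divisible by the number of choices at every $v$ and for every $t$. Make $N$ copies of each node, and distribute all choices at $v$ equally among the copies of $v$.

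An edge $g$ in a cell of size $m$ is then chosen $m\cdot N/m=N$ times. Pair the $N$ half-edges that choose $g$ with the $N$ copies of the variable-side half of $g$. By Lemma 4.1, $H^t\equiv_rH$. Give every copy of $u$ the value $\xi_u^{t+1}$. Objective coefficients are constant on classes, so the objective value per node is unchanged.

Consider a uniformly random copy of $v$ in $H^t$. The edges $e^*$ are independent and uniform in their cells. By (ii), the load of the copy is $\sum_{e\ni v}E_{t+1}Z(e^*)$. For (DLP), each term is at most 1 by (3). In both cases, (3) bounds the violation by $|X_{v,t}-1|$, where

$$X_{v,t}=\sum_{e\ni v}W_{t+1}(e^*).$$

By (i), $X_{v,t}$ has expectation $\sum_{e\ni v}W_t(e)=1$. By independence,

$$\sum_{v\in R}\operatorname{Var}X_{v,t}=\sum_{e\in\partial R}E_t\big[(W_{t+1}-W_t)^2\big](e)=\sum_{e\in\partial R}\big(W_{t+1}(e)-W_t(e)\big)^2 .$$

Let $H_1$ be the disjoint union of the $\ell$ instances $H^t$. The copies of nodes of $R$ form an $r$-class of $H_1$. By (4), their mean squared violation is at most $1/\ell$. □

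For the next two lemmas, fix an integer $q\ge2$ and put

$$\delta=1/q,\qquad K=k+1+2q^3 .$$

**Lemma 5.3.** *Every instance satisfies $P_K(H)\ge(1-\delta)^2\,\mathrm{lo}_k(H)$.*

*Proof.* Apply Lemmas 5.1 and 5.2 to (LP) with $r=k+1$ and $\ell=q^3$. We get $H_1\equiv_{k+1}H$ and an assignment $x$ of cost $P_K(H)/|H|$ per node. By taking disjoint copies, we may assume that all class sizes are divisible by $q$.

Call a dual node *bad* if its violation exceeds $\delta$. By Markov's inequality, at most a $\delta$-fraction of each $(k+1)$-class is bad. From each $(k+1)$-class of dual nodes, delete exactly a $\delta$-fraction, including all bad nodes. From each $k$-class of primal nodes, delete the $\delta$-fraction with the smallest values of $x$. We re-pair the surviving half-edges so that no surviving dual node loses load.

Group the edges $e=ij$ of $H_1$ by $(\chi_k(i),a_e,\chi_{k-1}(j))$. Consider a group of $m$ edges. Let $p_1\ge\dots\ge p_m$ be the values at their primal ends, and let $m'=(1-\delta)m$.

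The primal ends lie in one $k$-class, and every node of that class has equally many edges in the group. So the surviving primal half-edges carry the values $p_1,\dots,p_{m'}$. The number of edges of the group at a dual node is determined by its depth-$(k+1)$ view. So exactly $m'$ dual half-edges survive. Sort them by decreasing value of their former partners. The former partner of the $s$-th one had value at most $p_s$, and we pair it with the $s$-th primal half-edge.

By Lemma 4.1 with $\sigma=1-\delta$, the result is an instance $H_2\equiv_kH$. All its loads are at least $1-\delta$, so $x/(1-\delta)$ is feasible on it. Since $|H_2|=(1-\delta)|H_1|$, the cost per node is at most $(1-\delta)^{-2}P_K(H)/|H|$. □

**Lemma 5.4.** *Every instance satisfies $\mathrm{hi}_k(H)\ge(1-\delta)^2\,C_K(H)$.*

*Proof.* Apply Lemmas 5.1 and 5.2 to (DLP) with the same parameters. We get $H_1\equiv_{k+1}H$ and an assignment $y$ of value $C_K(H)/|H|$ per node. We may assume that all class sizes are divisible by $q^2$. Call a primal node $i$ *bad* if $d_i>\delta$.

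Split the edges of a bad node into as few bundles as possible, each of load at most $1+\delta$. Such a split exists because no edge contributes more than 1. There are $B_i\ge2$ bundles, and any two of them have total load above 1. Hence $B_i<2S_i$, and since $qd_i>1$,

$$B_i-1<1+2d_i\le(q^2+2q)\,d_i^2 .$$

Over the bad nodes of a $k$-class $R$, the numbers $B_i-1$ therefore sum to at most $p|R|$, where $p=\delta+2\delta^2$.

Replace each bad node $i$ by $B_i$ copies, one per bundle. Add further copies of nodes until every $k$-class, primal or dual, has grown by exactly the factor $1+p$. New dual nodes get the value 0.

Keep the edges of the old primal nodes that are not bad. Attach each edge of a bad node to the corresponding half-edge at the copy for its bundle. All half-edges of old dual nodes are now paired. Complete the pairing by Lemma 4.1, which adds no load.

The result is an instance $H_2\equiv_kH$ on which $y/(1+\delta)$ is feasible. The value per node has dropped by the factor

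$$(1+\delta)(1+p)=1+2\delta+3\delta^2+2\delta^3\le(1-\delta)^{-2}.\qquad\square$$

**Theorem 5.5.** *Let $\mathcal C$ be any $k$-local family satisfying (a), (b) or (c) of Theorem 4.6, and let $0<\varepsilon\le1$. Then there is a rule of depth $k+1+2\lceil8/\varepsilon\rceil^3$ which, on every instance of $\mathcal C$, computes feasible solutions $x$ and $y$ with*

$$c^{\mathrm T}x\le(1+\varepsilon)\,\alpha\,b^{\mathrm T}y .$$

*Proof.* By Lemma 4.3, condition (c) holds. Take $q=\lceil8/\varepsilon\rceil$. Lemmas 5.3 and 5.4 give $C_K(H)\le(1-\delta)^{-4}\alpha P_K(H)$ for every $H\in\mathcal C$. Moreover, $(1-\delta)^4\ge1-\varepsilon/2\ge1/(1+\varepsilon)$. Now apply Lemma 4.2. □

An overhead polynomial in $1/\varepsilon$ cannot be avoided.

**Theorem 5.6.** *There is a 1-local family, with all degrees equal to 2 and all coefficients in $[1,3]$, on which $y\equiv1$ is optimal for (DLP), while every $k$-round algorithm for (LP) has ratio at least $1+1/(161k)$.*

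*Proof.* The family consists of all disjoint unions of cycles of the following form. For some $\gamma\in(1,2]$, all costs are $1+\gamma$, and the constraints are

$$x_j+\gamma x_{j+1}\ge b_j,\qquad b_j\in\{1,\gamma\},\qquad j\in\mathbb Z_n .$$

Membership can be checked from depth-1 views. The vector $y\equiv1$ satisfies all dual constraints with equality. Thus the cost of a feasible $x$ is $\sum_jb_j+\sum_js_j$, where $s_j\ge0$ is the slack of constraint $j$.

Each map $x\mapsto(b_j-x)/\gamma$ sends $[0,1]$ into itself. Their composition around the cycle has a fixed point, which yields a feasible $x$ without slack. Hence $y\equiv1$ is optimal.

By Lemma 4.3, it suffices to prove the lower bound for $k$-rules. Take $\gamma=1+1/k$ and $n=3k$. Define two instances by $b_j-b'_j=(-1)^j/k$ for $k\le j<2k$, and $b_j=b'_j=1$ otherwise. Primal node 0 has the same depth-$k$ view in both, so $x_0=x'_0$. The sum

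$$\sum_{j=0}^{n-1}(-\gamma)^j(b_j+s_j)=\sum_{j=0}^{n-1}(-\gamma)^j(x_j+\gamma x_{j+1})=\big(1-(-\gamma)^n\big)x_0$$

is therefore the same in both instances. It follows that

$$1\le\sum_j(-\gamma)^j(b_j-b'_j)=\sum_j(-\gamma)^j(s'_j-s_j)\le \mathrm e^3\sum_j(s_j+s'_j).$$

One of the two instances has total slack at least $1/(2\mathrm e^3)$. Its optimum is at most $3k+1\le4k$, and $8\mathrm e^3<161$. □

## 6 Combinatorial Problems

For unweighted instances, the 0/1 solutions of (LP) and (DLP) are set covers and set packings. An algorithm for these problems is compared with the integer optimum, which is a weaker guarantee than we have assumed so far. The weaker guarantee is enough.

**Theorem 6.1.** *Theorem 4.6 remains true if the ratio in (a) or (b) is measured against the best 0/1 solution.*

*Proof.* In the proof of Lemma 4.3, it suffices to use a lift on which the program has an optimal solution with values 0 and 1. Further lifts preserve this property, so we need not consider the girth.

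For (LP), take a rational optimum $x\le1$ of $H$, and rational numbers $0\le z_e\le x_i$ for $e=ij$ that sum to 1 at each dual node. Select and mark copies as in Lemma 4.4. The inequality in (1) now holds for each edge separately. We can therefore pair only halves of the same edge, which gives a lift with an optimal 0/1 solution.

For (DLP), take a rational optimum $y$ and rational numbers $z_e\ge y_j$ that sum to 1 at each primal node. Proceed in the same way with the construction of Lemma 4.5. □

For unweighted instances with primal and dual degrees at most $\Delta_p,\Delta_d\ge2$, randomized rounding takes a constant number of rounds. It loses an expected factor $O(\log\Delta_p)$ for covering and $O(\Delta_d)$ for packing [16, 14].

**Corollary 6.2.** *On a $k$-local family of unweighted instances with these degree bounds, a $k$-round $\alpha$-approximation of set packing yields an $O(\alpha\log\Delta_p)$-approximation of set cover. A $k$-round $\alpha$-approximation of set cover yields an $O(\alpha\Delta_d)$-approximation of set packing. On the family of all graphs of maximum degree at most $\Delta$, a $k$-round $\alpha$-approximation of maximum matching yields a deterministic $2\alpha$-approximation of minimum vertex cover. Each resulting algorithm takes $k+O(1)$ rounds.*

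*Proof.* The first two claims follow from Theorem 6.1 and rounding. For the third, the instance is the subdivided graph, as in Remark 2. One round on the graph corresponds to two rounds on the instance, in both directions and up to an additive constant. Theorem 6.1 gives an $\alpha$-approximate fractional vertex cover, and we output the vertices of value at least $1/2$. □

In the dominating set problem, each node holds both a variable and a constraint. The relaxation minimizes $\sum_vx_v$ subject to $x_v+\sum_{u\sim v}x_u\ge1$ and $x\ge0$. Its dual maximizes $\sum_vy_v$ subject to $y_v+\sum_{u\sim v}y_u\le1$ and $y\ge0$. We define views, local families and the gap on the graph itself, and let a rule output both $x_v$ and $y_v$. In this setting, the covering side needs no extra round. The proof is in Appendix B.

**Theorem 6.3.** *Let $\mathcal C$ be a $k$-local family of graphs. Unweighted fractional dominating set has a $k$-round algorithm with ratio $\alpha$ on $\mathcal C$ if and only if $\mathrm{gap}_k(\mathcal C)\le\alpha$. This condition also holds if the dual has a $k$-round algorithm with ratio $\alpha$. Whenever it holds, some $(k+1)$-rule computes feasible solutions with $\sum_vx_v\le\alpha\sum_vy_v$ on all of $\mathcal C$.*

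## 7 Conclusion

On locally defined families, covering, packing and estimating their common optimum have the same trade-off between time and quality. For unweighted programs they differ by at most one round. In general they differ by at most $O(1/\varepsilon^3)$ rounds and a factor $1+\varepsilon$. Up to this overhead, nothing is lost by insisting on primal-dual algorithms such as those of [16].

We leave two questions open. The first is the true overhead for general coefficients, which lies between $1/\varepsilon$ and $1/\varepsilon^3$. The second is whether a duality theorem holds when messages must be small.

## References

[1] D. Angluin. Local and Global Properties in Networks of Processors. In *Proc. STOC*, 1980.

[2] A. Balliu, C. Coupette, A. Cruciani, F. d'Amore, M. Equi, H. Lievonen, A. Modanese, D. Olivetti, and J. Suomela. New Limits on Distributed Quantum Advantage: Dequantizing Linear Programs. arXiv:2506.07574, 2025.

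[3] R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari, and G. Schwartzman. Distributed Approximation of Maximum Independent Set and Maximum Matching. In *Proc. PODC*, 2017.

[4] R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman. A Distributed $(2+\varepsilon)$-Approximation for Vertex Cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ Rounds. *Journal of the ACM*, 64(3), 2017.

[5] Y. Bartal, J. W. Byers, and D. Raz. Global Optimization Using Local Information with Applications to Flow Control. In *Proc. FOCS*, 1997.

[6] C. Bordenave and P. Caputo. Large Deviations of Empirical Neighborhood Distribution in Sparse Random Graphs. *Probability Theory and Related Fields*, 163, 2015.

[7] E. Csóka. Random Local Algorithms. arXiv:1202.1565, 2012.

[8] J. Diakonikolas and L. Orecchia. Solving Packing and Covering LPs in $\tilde O(1/\epsilon^2)$ Distributed Iterations with a Single Algorithm and Simpler Analysis. arXiv:1710.09002, 2017.

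[9] G. Elek. On the Limit of Large Girth Graph Sequences. *Combinatorica*, 30, 2010.

[10] M. Göös and J. Suomela. No Sublogarithmic-Time Approximation Scheme for Bipartite Vertex Cover. *Distributed Computing*, 27, 2014.

[11] M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension Reduction via Colour Refinement. In *Proc. ESA*, 2014.

[12] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space Efficient Approximation to Maximum Matching Size from Uniform Edge Samples. In *Proc. SODA*, 2020.

[13] C. Koufogiannakis and N. E. Young. Distributed Algorithms for Covering, Packing and Maximum Weighted Matching. *Distributed Computing*, 24, 2011.

[14] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The Price of Being Near-Sighted. In *Proc. SODA*, 2006.

[15] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local Computation: Lower and Upper Bounds. *Journal of the ACM*, 63(2), 2016.

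[16] F. Kuhn and R. Wattenhofer. Distributed Combinatorial Optimization. Extended abstract, ETH Zurich.

[17] Q. Li, M. Ouyang, and Y. Wang. A Simple Distributed Algorithm for Sparse Fractional Covering and Packing Problems. arXiv:2409.16168, 2024.

[18] C. Papadimitriou and M. Yannakakis. Linear Programming without the Matrix. In *Proc. STOC*, 1993.

[19] M. Parnas and D. Ron. Approximating the Minimum Vertex Cover in Sublinear Time and a Connection to Distributed Algorithms. *Theoretical Computer Science*, 381, 2007.

[20] P. O. Vontobel and R. Koetter. Graph-Cover Decoding and Finite-Length Analysis of Message-Passing Iterative Decoding of LDPC Codes. arXiv:cs/0512078, 2005.

## Appendix

### A Lifts and Views

An *$N$-fold lift* has $N$ copies of each node. It replaces each edge by a perfect matching between the copies of its endpoints, with the same coefficient.

**Lemma A.1.** *An $N$-fold lift preserves all views and multiplies the optimum by $N$. Every instance has lifts of arbitrarily large girth.*

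*Proof.* Views are preserved by induction on the depth. Copying optimal solutions of (LP) and (DLP) gives feasible solutions of equal value, which are therefore optimal.

For the girth, index the copies by vectors $g\in\mathbb Z_2^E$, where $E$ is the edge set. Let $e=uv$ join $(u,g)$ to $(v,g+\mathbf 1_e)$. A cycle of this lift projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of the walk contain a cycle, so the girth at least doubles. Now iterate. □

**Lemma A.2.** *If the girth exceeds $2k+2$, then $\chi_k(v)$ determines the radius-$k$ neighborhood of $v$ up to isomorphism, including its edge coefficients and the depth-0 views of its nodes.*

*Proof.* For $e=vu$, let $T_t(v,e)$ be the depth-$t$ tree that hangs at $v$ away from $e$. For $t=0$, it is determined by $\chi_0(v)$. For $t\ge1$, we claim that it is determined by $\chi_t(v)$, $a_e$ and $\chi_{t-1}(u)$.

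Remove one occurrence of $(a_e,\chi_{t-1}(u))$ from the multiset in $\chi_t(v)$. This leaves the pairs $(a_f,\chi_{t-1}(w))$ of the other edges $f=vw$. Together with $\chi_t(v)$, they determine the trees $T_{t-1}(w,f)$ by induction, which proves the claim. The neighborhood of $v$ is composed of the trees $T_{k-1}(w,f)$ over all edges $f=vw$. □

### B Dominating Sets – Details

*Proof of Theorem 6.3.* Graphs may have parallel edges, which are counted with multiplicity, but no loops or isolated nodes. The proofs of Lemmas 4.2, 4.3, A.1 and A.2 apply unchanged, with all values of a rule in $[0,1]$. It therefore suffices to show that every graph $G$ satisfies

$$C_k(G)\le\mathrm{hi}_k(G)\qquad\text{and}\qquad P_{k+1}(G)\ge\mathrm{lo}_k(G).$$

Regard each edge as two arcs. The arc $vu$ is a half-edge at $v$ and has type $(\chi_{k-1}(v),\chi_{k-1}(u))$. Consider variables $p_v,z_{vu}\ge0$ with $p_v+\sum_uz_{vu}=1$ for every $v$. For each type $\tau$, put

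$$D_\tau=\sum_{vu\in\tau}(z_{vu}-p_u).$$

Let $L$ be the minimum of $\sum_vp_v$ subject to all $D_\tau\le0$. Let $U$ be its maximum subject to all $D_\tau\ge0$. These programs are feasible, with $p\equiv1$ and $p\equiv0$ respectively.

Take a rational optimum of either program, with denominator $N$. Make $N$ left and $N$ right copies of every node. On each side, select $Np_v$ copies of $v$. Every other copy marks one half-edge, with $Nz_{vu}$ copies marking $vu$. We pair left half-edges with right half-edges of the reversed type. As in Lemma 4.1, any such pairing preserves depth-$k$ views.

If all $D_\tau\le0$, we can pair every marked half-edge with a half-edge at a selected copy. If all $D_\tau\ge0$, we can pair every half-edge at a selected copy with a marked one. In both cases, the requirements of the two sides use disjoint sets of half-edges, because selected copies mark nothing. Complete the pairing arbitrarily.

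In the first case, the selected copies form a dominating set. In the second case, they form a feasible 0/1 solution of the dual. Hence $\mathrm{lo}_k(G)\le L$ and $U\le\mathrm{hi}_k(G)$.

Let $\mu\ge0$ be optimal multipliers of the type constraints for $U$, and put $M_v=\sum_u\mu_{uv}$. Strong duality gives $U=\sum_vx_v$, where

$$x_v=\max\Big\{1-M_v,\ \max_u\mu_{vu}\Big\}.$$

These values are non-negative and determined by $\chi_k(v)$. They satisfy $x_v+\sum_{u\sim v}x_u\ge1-M_v+\sum_u\mu_{uv}=1$. So $C_k(G)\le U$.

Let $\lambda\ge0$ be optimal multipliers for $L$, and put $\Lambda_v=\sum_u\lambda_{uv}$ and $m_v=\min\{(1-\Lambda_v)^+,\min_u\lambda_{vu}\}$. Strong duality gives

$$L=\sum_v\min\Big\{1-\Lambda_v,\ \min_u\lambda_{vu}\Big\}=\sum_vm_v-\sum_v(\Lambda_v-1)^+ .$$

Set $\lambda'_{uv}=\lambda_{uv}/\max\{1,\Lambda_v\}$ and $y_v=\min\{(1-\Lambda_v)^+,\min_u\lambda'_{vu}\}$. Then $y_v$ is determined by $\chi_{k+1}(v)$, and

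$$y_v+\sum_{u\sim v}y_u\le(1-\Lambda_v)^++\min\{1,\Lambda_v\}=1.$$

Finally, $\sum_vy_v\ge\sum_vm_v-\sum_{vu}(\lambda_{vu}-\lambda'_{vu})=L$. So $P_{k+1}(G)\ge L$. □
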